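\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\XF}{X_{\mathrm{FPD}}}
\newcommand{\XM}{X_{\max}}

\title{\LARGE\bf Worst-case optimality of constraint tightening among\\ subquadratic semidefinite formulations of robust MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sharp limit on the trade-off between conservatism and online problem size is established for robust model predictive control of linear, time-invariant systems with polytopic constraints. It applies to all online problems with linear, second-order cone or semidefinite constraints whose feasibility implies robust constraint satisfaction. Suppose that such a problem must tolerate the disturbance set scaled by $\beta$ and retain a copy, scaled by $\alpha$, of the region of attraction of disturbance-affine feedback with horizon $N$. If $\alpha+\beta\le1$, offline constraint tightening achieves this with size linear in $N$. If $\alpha+\beta>1$, then for every $\delta>0$ there are systems of dimension at most $N^\delta$ which require size $N^{2-\delta}$, whatever the policy class and the offline effort. For $\beta=1$ these systems have symmetric constraints and disturbances, whereas for $\beta<1$ they are nearly one-sided. When the benchmark is the region of the best nonlinear policy, no formulation of polynomial size passes the same threshold on all systems. No complexity-theoretic hypothesis is used.
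\end{abstract}

\section{INTRODUCTION}

Robust model predictive control (MPC) uses the feasibility of an optimization problem to certify that a disturbed system can be kept within its constraints. A scheme is therefore judged by the set of states at which this problem is feasible, its region of attraction (ROA), and by the size of the problem.

For linear systems with additive disturbances, two classical designs mark the ends of this trade-off. Tube MPC (TMPC) fixes a feedback gain and tightens the constraints offline \cite{Chisci,Mayne}, so that the online problem grows linearly with the horizon $N$. Fully parameterized disturbance-affine MPC (FPD) optimizes the gains online \cite{Goulart}. Its ROA can be much larger, but its size is quadratic in $N$. Tailored solvers reduce the cost per iteration to order $N^3$ \cite{Ralph} and, for ellipsoidal disturbances, to order $N^2$ \cite{Leeman}.

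Many methods aim at the ROA of FPD with the complexity of TMPC. They rescale the tube online \cite{homothetic}, fuse precomputed tubes \cite{Kogel}, or optimize over Toeplitz gains \cite{Sieber}. Parsi, Anagnostaras, Iannelli and Smith \cite{Parsi}, whose work is the starting point of this paper, identify conservatism and scalability as open problems. Their optimized constraint tightening (OCT) selects a disturbance-affine gain offline by convex programming and leaves a nominal MPC problem to be solved online. In their examples, OCT improves on the ROA of TMPC. The suboptimality of affine policies can be estimated for a given system \cite{HGK}, and verifying control invariance is known to be hard \cite{Villanueva}. These results do not say how much of the ROA of FPD a small online problem can be guaranteed to retain.

In this paper, that question is answered in the worst case, for all semidefinite-representable problems whose feasibility implies safety. Let $\alpha$ scale the region to be retained and let $\beta$ scale the disturbances to be tolerated. Constraint tightening guarantees every pair with $\alpha+\beta\le1$, by a short convexity argument. The main result, Theorem~\ref{Th:main}, is that any fixed improvement on this line requires size $N^{2-\delta}$ on some systems of dimension at most $N^\delta$. This is essentially the size of FPD, which attains $\alpha=\beta=1$. Intermediate exponents of $N$ thus give no better guarantee than the tightening used in \cite{Chisci,Parsi}. In particular, at the full disturbance level, no constant fraction of the ROA of FPD can be guaranteed with such exponents. This last statement holds for symmetric data, while the systems used for $\beta<1$ are nearly one-sided. Theorem~\ref{Th:max} shows that the same line limits all formulations of polynomial size when the benchmark is the best nonlinear policy.

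The proofs use the correspondence between lifts of convex sets and matrix factorizations \cite{Yannakakis,GPT}, and the pseudo-density method of Lee, Raghavendra and Steurer \cite{LRS}. Exponential bounds for semidefinite formulations of combinatorial problems have recently been obtained \cite{Kothari,Indep}. Here the sets of interest have formulations of polynomial size, and the exact exponent is at stake. Section~\ref{Sec:lower} develops a version of the method of \cite{LRS} which loses arbitrarily little in that exponent. Section~\ref{Sec:opt} constructs a stable time-invariant system in which every pair of a disturbance time and a later constraint time tests a different inequality on the initial state.

\paragraph*{Notation}
Absolute values and inequalities of vectors are entrywise, and maxima of vectors are row-wise. The all-ones vector is $\one$, the number of nonzero entries of $\xi$ is $\|\xi\|_0$, and $\succeq$ is the semidefinite order. The uniform average over a finite set is $\E$. For a prime $Q$, $\mathbb F$ is the field with $Q$ elements and $\psi(j)=\exp(2\pi\sqrt{-1}\,j/Q)$. Every function $g:\mathbb F^m\to\mathbf{C}$ has a unique Fourier expansion $g(\zeta)=\sum_\xi\hat g_\xi\psi(\xi^T\zeta)$. Its \emph{degree} is the largest $\|\xi\|_0$ with $\hat g_\xi\ne0$.

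\section{BACKGROUND}
\subsection{Problem formulation}

An \emph{instance} consists of the system and constraints
\begin{align}
x_{k+1}&=Ax_k+Bu_k+B_ww_k,\label{eq:sys}\\
(x_k,u_k)&\in\mathbb C:=\{(x,u)\mid Fx+Gu\le b\},\label{eq:con}
\end{align}
a disturbance set $\mathbb W=\{w\mid Dw\le d\}$, a horizon $N$, a terminal set $\mathcal X_T=\{x\mid Yx\le z\}$ and a terminal gain $K_f$. Its \emph{dimension} $n$ is the largest of the lengths of $x,u,w,b,d,z$. All instances are required to satisfy the usual conditions of FPD.

\begin{Assumption}\label{As:1}
The sets $\mathbb C,\mathbb W,\mathcal X_T$ are bounded and contain the origin. The matrix $A_K=A+BK_f$ is Schur stable. For all $x\in\mathcal X_T$ and $w\in\mathbb W$, it holds that $(x,K_fx)\in\mathbb C$ and $A_Kx+B_ww\in\mathcal X_T$.
\end{Assumption}

An instance is \emph{symmetric} if these three sets are symmetric about the origin. A \emph{policy} chooses $u_k$ as an arbitrary function of $x_0,w_0,\dots,w_{k-1}$. Three sets of initial states are used.
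\begin{itemize}
\item $\mathcal S_\beta$ contains the states from which some policy satisfies \eqref{eq:con} for $k<N$ and all disturbances in $\beta\mathbb W$.
\item $\XM$ contains the states from which some policy satisfies \eqref{eq:con} for $k<N$, and also $x_N\in\mathcal X_T$, for all disturbances in $\mathbb W$.
\item $\XF\subseteq\XM$ is defined like $\XM$, with policies restricted to $u_k=\hat u_k+\sum_{j<k}M_{k,j}B_ww_j$. Here $\hat u_k$ and $M_{k,j}$ may depend on $x_0$.
\end{itemize}

\begin{Definition}[Formulation]
A formulation of size $R$ is a description of a set of states as
\[
\mathcal P=\{x\mid\exists v:\ \mathcal L(x,v)\succeq0,\ \mathcal L_0(x,v)=0\},
\]
where $\mathcal L,\mathcal L_0$ are affine and $\mathcal L$ takes values in the symmetric $R\times R$ matrices.
\end{Definition}

Several constraints are combined block-diagonally. A scalar inequality contributes $1$ to the size, and a second-order cone of dimension $j$ contributes at most $j$. Variables and equalities are not counted. The coefficients may be arbitrary real numbers obtained by any offline computation, and the cost function plays no role.

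\begin{Definition}[Guarantee]
Let $\alpha,\beta\in(0,1]$. A formulation \emph{achieves $(\alpha,\beta)$ against} a set $X$ if, for some $\bar x$,
\begin{equation}\label{eq:sandwich}
\bar x+\alpha X\ \subseteq\ \mathcal P\ \subseteq\ \mathcal S_\beta .
\end{equation}
\end{Definition}

The second inclusion holds for the initial feasible set of every MPC scheme which is recursively feasible and satisfies \eqref{eq:con} under disturbances in $\beta\mathbb W$. The scheme may use its own horizon, terminal ingredients and nonlinear policies. The translation $\bar x$ allows $X$ to be shrunk about any center.

\subsection{Existing methodologies}

In FPD, linear programming duality replaces each of the $O(nN)$ robust constraints by $O(nN)$ inequalities and some equalities \cite{Goulart}. The result is a formulation of $\XF$ of size $O(n^2N^2)$. Since $\XF$ is convex and contains the origin, it achieves every $(\alpha,\beta)$ against $\XF$.

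TMPC \cite{Chisci} and OCT \cite{Parsi} both use the constraints
\begin{equation}\label{eq:tight}
\begin{gathered}
\hat x_0=x,\qquad \hat x_{i+1}=A\hat x_i+B\hat u_i,\\
F\hat x_i+G\hat u_i\le b-t_i\ \ (i<N),\qquad Y\hat x_N\le z-t_N,
\end{gathered}
\end{equation}
which have size at most $n(N+1)$. Their guarantee is elementary.

\begin{Proposition}\label{Prop:upper}
If $\alpha+\beta\le1$, every instance has tightenings for which \eqref{eq:tight} achieves $(\alpha,\beta)$ against $\XM$, and hence against $\XF$, with $\bar x=0$.
\end{Proposition}
\begin{proof}
Let $\mathcal E_i$ be the Minkowski sum of $A_K^jB_w\mathbb W$ over $0\le j<i$, with $\mathcal E_0=\{0\}$. Assumption~\ref{As:1} gives $\mathcal E_i\subseteq\mathcal X_T$. The tightenings of \cite{Chisci} for $\beta\mathbb W$ therefore satisfy
\[
t_i=\beta\max_{e\in\mathcal E_i}(F+GK_f)e\le\beta b,\quad
t_N=\beta\max_{e\in\mathcal E_N}Ye\le\beta z .
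\]
If \eqref{eq:tight} is feasible, the policy $u_i=\hat u_i+K_f(x_i-\hat x_i)$ shows that $x\in\mathcal S_\beta$. If $x\in\XM$, the zero disturbance produces a trajectory in $\mathbb C$ which ends in $\mathcal X_T$. Because $b,z\ge0$ and $\alpha\le1-\beta$, this trajectory multiplied by $\alpha$ satisfies \eqref{eq:tight} at $\alpha x$.
\end{proof}

OCT has the same guarantee when it uses this terminal constraint and its tightenings are bounded by those of TMPC, as proposed in \cite[Remark 3]{Parsi}.

\section{Lower bounds for semidefinite formulations}\label{Sec:lower}

This section derives a condition under which \eqref{eq:sandwich} forces a large size. First, a signed density is constructed which violates a valid inequality, yet is nonnegative on squares of almost full degree. It is then used to bound the order of semidefinite factorizations.

\subsection{A pseudo-density of almost full degree}

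Pseudo-densities built from random linear equations go back to \cite{Grigoriev,Schoenebeck}. For binary variables, squares of degree about $m/2$ already certify every valid inequality of low degree \cite{Sakaue}, which would halve the final exponent. A large field and a damping factor are used to go further.

\begin{Proposition}\label{Prop:pseudo}
Let $\eps\in(0,1/2)$, $k_0=\lceil2/\eps\rceil$, and let $Q>k_0^2$ be prime. For all sufficiently large $m$ and $L=m^2$, there exist $\nu:\mathbb F^m\to\mathbb R$ and $f_1,\dots,f_L:\mathbb F^m\to\{0,1\}$ such that
\begin{enumerate}
\item[(a)] $f_l$ depends only on a nonempty set $J_l$ of at most $2m^{3/4}$ coordinates;
\item[(b)] $f:=\frac1L\sum_lf_l\le\eps$ everywhere;
\item[(c)] $\E\nu=1$ and $\E[\nu f]\ge1-2\eps$;
\item[(d)] $\E[\nu|g|^2]\ge0$ for every $g$ of degree at most $(1-\eps)m$.
\end{enumerate}
\end{Proposition}
\begin{proof}
\emph{Random equations.} Choose $h\in\mathbb F^L$ uniformly. Independently, let each entry of $H\in\mathbb F^{L\times m}$ be uniform with probability $m^{-1/4}$ and zero otherwise. Let $f_l(\zeta)$ indicate that $[H]_l\zeta=h_l$, where $[H]_l$ is row $l$.

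By Hoeffding's inequality, a row has more than $2m^{3/4}$ nonzero entries with probability at most $\exp(-2\sqrt m)$. For fixed $\zeta$, the probability that $f(\zeta)>2/Q$ is at most $\exp(-2m^2/Q^2)$, and $2/Q\le\eps$.

Now fix $\lambda\in\mathbb F^L$. The entries of $H^T\lambda$ are independent, and each vanishes with probability
\[
1/Q+(1-1/Q)(1-m^{-1/4})^{\|\lambda\|_0}.
\]
If $\lambda\ne0$, then $H^T\lambda=0$ has probability at most $\exp(-m^{3/4}/2)$. If $\|\lambda\|_0>m^{1/3}$ and $m$ is large, the displayed number is at most $3/(2Q)$. More than $2m/Q$ entries then vanish with probability at most $\exp(-m/(2Q^2))$. There are at most $(LQ)^{m^{2/3}}$ vectors with $\|\lambda\|_0\le m^{2/3}$. By union bounds, for large $m$ there is a choice of $(H,h)$ which satisfies (a), (b) and
\begin{enumerate}
\item[(H1)] $H^T\lambda\ne0$ if $0<\|\lambda\|_0\le m^{2/3}$;
\item[(H2)] $H^T\lambda$ has at most $2m/Q$ zeros if $m^{1/3}<\|\lambda\|_0\le m^{2/3}$.
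\end{enumerate}

\emph{The density.} With $\rho=1-\eps$, define
\[
\nu(\zeta)=\frac1{1+\eps}\Big(\eps+\sum_{\|\lambda\|_0\le\sqrt m}\rho^{\|\lambda\|_0}\psi\big(\lambda^T(h-H\zeta)\big)\Big).
\]
This is real, since the terms for $\pm\lambda$ are conjugate. Set $\Theta(\xi)=\rho^{\|\lambda\|_0}\psi(\lambda^Th)$ if $\xi=H^T\lambda$ with $\|\lambda\|_0\le\sqrt m$, and $\Theta(\xi)=0$ otherwise. Such a $\lambda$ is unique by (H1). Then $\E\nu=1$, and
\[
\E[\nu(\zeta)\psi(\xi^T\zeta)]=\Theta(\xi)/(1+\eps)\quad\text{for }\xi\ne0 .
\]
Since $f_l(\zeta)=\frac1Q\sum_{j\in\mathbb F}\psi(j([H]_l\zeta-h_l))$, it follows that $\E[\nu f_l]\ge\rho/(1+\eps)\ge1-2\eps$. This proves (c).

Let $\mathcal B=\{\xi\mid\|\xi\|_0\le(1-\eps)m\}$. Property (d) says that the Hermitian matrix $[\Theta(\xi-\xi')]_{\xi,\xi'\in\mathcal B}$ has no eigenvalue below $-\eps$. This matrix is block diagonal, with one block for each connected component of the graph on $\mathcal B$ which joins $\xi,\xi'$ when $\Theta(\xi-\xi')\ne0$.

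\emph{The blocks are small.} Fix $\xi_0\in\mathcal B$, and call $\lambda$ admissible if $\xi_0+H^T\lambda\in\mathcal B$. Distances are measured by $\|\cdot\|_0$. The following Johnson-type bound holds:
\begin{itemize}
\item[$(*)$] No $k_0$ admissible vectors have all their pairwise distances in $(m^{1/3},m^{2/3}]$.
\end{itemize}
Indeed, the zero sets of the corresponding vectors $\xi_0+H^T\lambda$ would each have at least $\eps m$ elements. By (H2), any two would share at most $2m/Q$. Their union would have at least $k_0\eps m-k_0^2m/Q>m$ elements, which is impossible.

Let $\mathcal K$ be the set of vectors reachable from $0$ through admissible vectors by steps of length at most $\sqrt m$. Every $\lambda\in\mathcal K$ satisfies $\|\lambda\|_0<2k_0\sqrt m$. Otherwise, for $j=1,\dots,k_0$, take the first point of a path to $\lambda$ which has at least $2j\sqrt m$ nonzero entries. It has fewer than $(2j+1)\sqrt m$. The distances between these points lie in $(\sqrt m,(4k_0+2)\sqrt m)$, contradicting $(*)$ for large $m$.

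Thus $\mathcal K$ has diameter at most $4k_0\sqrt m\le m^{2/3}$. By $(*)$, a maximal subset of $\mathcal K$ with distances exceeding $m^{1/3}$ has fewer than $k_0$ points. Balls of radius $m^{1/3}$ about these points cover $\mathcal K$, so
\[
|\mathcal K|\le k_0(LQ)^{m^{1/3}}.
\]

\emph{The blocks are almost semidefinite.} The map $\lambda\mapsto\xi_0+H^T\lambda$ sends $\mathcal K$ onto the component of $\xi_0$, and it is injective by (H1). Suppose that $\lambda,\lambda'\in\mathcal K$ and $H^T(\lambda-\lambda')=H^T\lambda''$ with $\|\lambda''\|_0\le\sqrt m$. Since $(4k_0+1)\sqrt m\le m^{2/3}$, (H1) gives $\lambda''=\lambda-\lambda'$. The block of $\xi_0$ is therefore obtained from
\[
\big[\rho^{\|\lambda-\lambda'\|_0}\psi((\lambda-\lambda')^Th)\big]_{\lambda,\lambda'\in\mathcal K}
\]
by setting to zero the entries with $\|\lambda-\lambda'\|_0>\sqrt m$. The displayed matrix is positive semidefinite. Up to a diagonal unitary congruence, it is a principal submatrix of the $L$-th Kronecker power of $\rho\one\one^T+(1-\rho)I_Q$. Removing the entries changes it by at most $|\mathcal K|\rho^{\sqrt m}$ in spectral norm. This is below $\eps$ for large $m$, which proves (d).
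\end{proof}

\subsection{Semidefinite factorizations}

Fix the data of Proposition~\ref{Prop:pseudo}, and put $\Delta=\lfloor(1-\eps)m\rfloor$. From now on only an integer $q$ tends to infinity, and constants may depend on the fixed data.

Let $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_m$, where each $\mathcal A_j$ is a finite set with at least $q$ elements. A \emph{labeling} $\chi$ consists of maps $\chi_j:\mathcal A_j\to\mathbb F$. It is also viewed as a vector over $\mathbb F$, with one coordinate for each pair $(j,a_j)$. For $a\in\mathcal A$, write
\[
\chi(a)=(\chi_1(a_1),\dots,\chi_m(a_m)),\qquad\nu_a(\chi)=\nu(\chi(a)).
\]

The next proof follows the plan of \cite{LRS}: one factor is replaced by a square of low degree, which is then restricted to a random $a$. In the present notation, \cite[Theorem 1.8]{LRS} gives the exponent $\Delta/2$ for binary labels. The normalization \eqref{eq:white} yields the exponent $\Delta+1$ needed here. The initial rescaling is in the spirit of \cite{BDP}.

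\begin{Proposition}\label{Prop:rank}
Fix $\gamma\in(0,1/4]$. There is a constant $C_0>0$ such that the following holds for large $q$. Let $\Gamma(a,\chi)=\tr(U(a)V(\chi))$, where $U(a),V(\chi)\succeq0$ have order $R$. If $\Gamma\le1$ and $\E_\chi[\nu_a\Gamma(a,\chi)]\le-4\gamma$ for every $a$, then
\[
R\ge C_0\,(q/\log q)^{\Delta+1}.
\]
\end{Proposition}
\begin{proof}
Since $\Delta+1\le m$, it may be assumed that $R\le q^m$.

\emph{Rescaling.} Compress all factors to the range of $\sum_\chi V(\chi)$. This preserves $\Gamma$ and does not increase $R$. Let $\bar V\succ0$ maximize the determinant over the convex hull of the $V(\chi)$. First-order optimality gives $\tr(\bar V^{-1}V(\chi))\le R$, and hence $V(\chi)\preceq R\bar V$. Also, $\tr(U(a)\bar V)\le1$.

Replace $V$ by $V+2\gamma\bar V$. The new factor satisfies
\begin{gather*}
V(\chi)\preceq2R\bar V\preceq(R/\gamma)\E V,\\
\tr(U(a)\E V)\le2,\qquad \tr(U(a)\E_\chi[\nu_aV])\le-2\gamma .
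\end{gather*}
A congruence of $V$, with the inverse congruence applied to $U$, makes $\E V=I$. Then $\tr U(a)\le2$, so there is a unit vector $\phi_a$ with $\phi_a^T\E_\chi[\nu_aV]\phi_a\le-\gamma$. Define
\begin{equation}\label{eq:white}
\Sigma=\E_a[\phi_a\phi_a^T]+I/R,\qquad\tilde\phi_a=\Sigma^{-1/2}\phi_a .
\end{equation}
It follows that $\tr\Sigma=2$, $\E_a[\tilde\phi_a\tilde\phi_a^T]\preceq I$ and $\|\tilde\phi_a\|_2^2\le R$.

\emph{A square of low degree.} Let $\kappa=\max|\nu|\ge1$, and set
\[
\Lambda(\chi)=\E_a[\nu_a(\chi)\tilde\phi_a\tilde\phi_a^T],\qquad\tilde V=\Sigma^{1/2}V\Sigma^{1/2}.
\]
The eigenvalues of $\Lambda$ lie in $[-\kappa,\kappa]$. Moreover, $\E\tr\tilde V=2$, $\tr\tilde V\le2R/\gamma$ and $\E\tr(\Lambda\tilde V)\le-\gamma$. Let $\pi_0$ be the probability that $\Lambda(\chi)$ has an eigenvalue at most $-\gamma/4$. Splitting the last expectation according to this event gives $-\gamma\ge-\gamma/2-2\pi_0\kappa R/\gamma$. Hence $\pi_0\ge\gamma^2/(4\kappa R)$.

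For a positive integer $p$, let $S=(\kappa I-\Lambda)^p$. Summing over the eigenvalues of $\Lambda$ gives
\begin{multline*}
\E\tr\big((\Lambda+\tfrac\gamma8I)S^2\big)\\
\le R(\kappa+\tfrac\gamma8)^{2p+1}-\pi_0\tfrac\gamma8(\kappa+\tfrac\gamma4)^{2p}.
\end{multline*}
As $R/\pi_0=O(q^{2m})$, the right side is negative for some $p=O(\log q)$. Fix this $p$ and scale $S$ so that $\E\tr S^2=1$. Then
\begin{equation}\label{eq:neg}
\E_a\E_\chi\big[\nu_a\|S\tilde\phi_a\|_2^2\big]=\E\tr(\Lambda S^2)\le-\gamma/8 .
\end{equation}

\emph{Restriction.} The entries of $\Lambda$ have degree at most $m$ in $\chi$. Thus $S=\sum_\xi\hat S_\xi\psi(\xi^T\chi)$, where $\|\xi\|_0\le mp$ and $\sum_\xi\|\hat S_\xi\|_F^2=1$. Call $(\xi,a)$ crowded if $\xi$ is nonzero at more than $\Delta$ of the coordinates $(j,a_j)$. For fixed $\xi$ and uniform $a$, this has probability at most
\[
\pi_1=2^m(mp/q)^{\Delta+1}.
\]
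Write $S\tilde\phi_a=g_a+g_a'$, where $g_a'$ collects the crowded terms. Parseval's identity gives
\[
\E_a\E_\chi\|g_a\|_2^2\le1,\qquad\E_a\E_\chi\|g_a'\|_2^2\le R\pi_1 .
\]
Once the labels outside $\chi(a)$ are fixed, each entry of $g_a$ has degree at most $\Delta$ in $\chi(a)$. Hence $\E_\chi[\nu_a\|g_a\|_2^2]\ge0$ by Proposition~\ref{Prop:pseudo}(d). Now \eqref{eq:neg} and the Cauchy--Schwarz inequality yield
\[
\kappa\big(2\sqrt{R\pi_1}+R\pi_1\big)\ge\gamma/8 .
\]
Therefore $R\pi_1\ge(\gamma/(24\kappa))^2$, which proves the claim.
\end{proof}

\subsection{A criterion for large formulations}

Let $\mathcal I$ be the set of pairs consisting of an index $l\le L$ and an element of $\prod_{j\in J_l}\mathcal A_j$. For $c\in\mathbb R^{\mathcal I}$ and $a\in\mathcal A$, let $c_l(a)$ be the entry indexed by $l$ and the restriction of $a$ to $J_l$. Define
\[
\langle c\rangle(a)=\tfrac1L\textstyle\sum_lc_l(a),\qquad c^\chi_l(a)=f_l(\chi(a)).
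\]
The vector $c^\chi\in\{0,1\}^{\mathcal I}$ is well defined by Proposition~\ref{Prop:pseudo}(a), and $\langle c^\chi\rangle(a)=f(\chi(a))\le\eps$.

\begin{Proposition}\label{Prop:crit}
Let $5\eps\le\alpha+\beta-1$ and let $q$ be sufficiently large. Consider an instance whose state has a component $c\in\mathbb R^{\mathcal I}$, and a set $X$ of states. Suppose that
\begin{enumerate}
\item[(i)] for every $\chi$, the set $X$ contains states $x^\chi_+$ and $x^\chi_-$ with $c=c^\chi$ and $c=-c^\chi$, respectively;
\item[(ii)] every state in $\mathcal S_\beta$ satisfies $\langle|c|\rangle(a)\le\tau:=1-\beta+2\eps$ for all $a\in\mathcal A$.
\end{enumerate}
Then every formulation which achieves $(\alpha,\beta)$ against $X$ has size at least $q^{(1-\eps)m}$.
\end{Proposition}
\begin{proof}
The first step is the standard factorization argument \cite{Yannakakis,GPT}. Let $R$ be the size and let $\mathcal Z$ be the convex set of feasible $(x,v)$. Choose a point of $\mathcal Z$ at which $\mathcal L$ has maximal rank. The kernel of $\mathcal L$ at this point lies in its kernel at every other point of $\mathcal Z$, since otherwise the midpoint would have larger rank. Let $\mathcal L'$ be the compression of $\mathcal L$ to the orthogonal complement of this kernel. Within the affine hull of $\mathcal Z$, the inequality $\mathcal L'\succeq0$ describes $\mathcal Z$ and is strictly feasible.

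By semidefinite duality, every affine function of $x$ which is nonnegative on $\mathcal P$ coincides on $\mathcal Z$ with $\tr(U\mathcal L'(x,v))$ plus a nonnegative constant, for some $U\succeq0$. Consequently, any matrix of values of such functions at points of $\mathcal P$ has a positive semidefinite factorization of order $R+1$.

By (ii), the functions $\tau\mp\langle c\rangle(a)$ are nonnegative on $\mathcal P$. Evaluate the first at $\bar x+\alpha x^\chi_+$ and the second at $\bar x+\alpha x^\chi_-$. The translation cancels in the average of the two resulting matrices, which is
\[
\Gamma(a,\chi)=\tau-\alpha f(\chi(a)).
\]
Thus $\Gamma$ has a factorization of order $2R+2$. Furthermore, $\Gamma\le\tau\le1$, and Proposition~\ref{Prop:pseudo}(c) gives
\[
\E_\chi[\nu_a\Gamma]\le1-\beta-\alpha+4\eps\le-\eps .
\]
Proposition~\ref{Prop:rank} with $\gamma=\eps/4$ yields $2R+2\ge C_0(q/\log q)^{\Delta+1}$. The claim follows because $\Delta+1>(1-\eps)m$.
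\end{proof}

\section{Optimality of constraint tightening}\label{Sec:opt}

The criterion involves about $q^m$ inequalities. In this section they are generated by a time-invariant system within a horizon of about $q^{m/2}$. The system is described first, its feasible and safe states are then analyzed, and the main results follow.

\subsection{System construction}

Let $m$ be even. For large $q$, the prime number theorem provides distinct primes $q_1,\dots,q_{m/2}$ in $[q,2q]$. Let both $\mathcal A_j$ and $\mathcal A_{m/2+j}$ be the integers modulo $q_j$, and set
\begin{gather*}
T=q_1\cdots q_{m/2},\qquad N=q^3T,\qquad\eta=1/(qT),\\
\mu_1=1-1/(q^2T),\qquad\mu_2=1-1/T .
\end{gather*}
Since $N$ is polynomially bounded in $q$, it may be assumed that
\begin{equation}\label{eq:large}
2N\exp(-q)\le1/q,\qquad17/q\le\eps .
\end{equation}
Let $e_1\in\mathcal A$ have ones in its first half and zeros in its second half, and let $e_2$ have the opposite pattern. Define permutation matrices $\Pi_1,\Pi_2$ on $\mathbb R^{\mathcal I}$ by $(\Pi_ic)_l(a)=c_l(a+e_i)$.

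The state is $x=(\omega,\sigma,s,c,y)$, with scalars $\omega,\sigma,s$ and vectors $c,y\in\mathbb R^{\mathcal I}$. The input is $u\in\mathbb R^{\mathcal I}$ and the disturbance is $w\in\mathbb R^2$. The dynamics are
\begin{equation}\label{eq:plant}
\begin{aligned}
(\omega_{k+1},\sigma_{k+1})&=w_k,\\
s_{k+1}&=\mu_2s_k+\omega_k+\sigma_k,\\
c_{k+1}&=\mu_1\Pi_1c_k,\\
y_{k+1}&=\mu_2\Pi_2y_k+(1-\eps)\omega_k\one-u_k .
\end{aligned}
\end{equation}
Here and below, a subscript without an argument $a$ denotes time. Two instances are built on \eqref{eq:plant}. Both have the constraints
\[
(\omega,\sigma)\in\mathbb W,\quad|s|\le T,\quad\|y\|_\infty\le T,\quad|u|+|c|\le\one .
\]
The \emph{symmetric instance} is completed by
\begin{equation}\label{eq:sym}
\begin{gathered}
\mathbb W=\{(\omega,\sigma)\mid|\omega|+|\sigma|\le1\},\\
|u|\le(1-|\sigma|)\one,\qquad|s+\langle y\rangle(0)|\le T+1/q ,
\end{gathered}
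\end{equation}
and the \emph{one-sided instance} by
\begin{equation}\label{eq:one}
\begin{gathered}
\mathbb W=\{(\omega,\sigma)\mid|\omega|+|\sigma|\le1,\ \omega\ge-\eta\},\\
|u|\le(\omega+2\eta)\one,\qquad\langle y\rangle(0)\le1/q .
\end{gathered}
\end{equation}
In both cases, $K_fx=(1-\eps)\omega\one$, and $\mathcal X_T$ is given by
\[
(\omega,\sigma)\in\mathbb W,\quad|s|\le T,\quad\|c\|_\infty\le1/q,\quad\|y\|_\infty\le1/q .
\]

The system has a simple interpretation. A disturbance creates a demand, which the input serves within the capacity left by $c$. The unserved part is stored in $y$. The rotation of $c$ records when the demand arrived, and the rotation of $y$ records how long it has been stored.

To check Assumption~\ref{As:1}, note that all three sets are polytopes with the origin in their interiors. Both $A$ and $A_K$ are block triangular, with eigenvalues of modulus $0$, $\mu_1$ or $\mu_2$. Under $K_f$, the norms of $c$ and $y$ contract and $|s|\le T$ is preserved, so $\mathcal X_T$ is invariant. For $(\omega,\sigma)\in\mathbb W$, the bound $|u|\le|\omega|\one$ implies the input constraint in \eqref{eq:sym} or \eqref{eq:one}. The remaining constraints hold on $\mathcal X_T$ by its definition and $1/q\le\eps$. The dimension and horizon satisfy
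\begin{equation}\label{eq:dims}
n=O(|\mathcal I|)=O(q^{2m^{3/4}}),\quad q^{m/2}\le N\le q^{m/2+4}
\end{equation}
for large $q$.

\subsection{Feasible and safe states}

\begin{Proposition}[Feasibility of FPD]\label{Prop:complete}
In both instances, $(0,0,0,\pm c^\chi,0)\in\XF$ for every labeling $\chi$.
\end{Proposition}
\begin{proof}
For either sign, $|c_k|=\mu_1^k\Pi_1^kc^\chi$. Consider the policy
\[
u_k=\omega_k\big((1-\eps)\one-r_k\big),\qquad r_k=|c_k|-\eps\mu_1^k\one .
\]
It is disturbance-affine, because $r_k$ does not depend on the disturbances, $\omega_0=0$, and $\omega_k$ is an entry of $B_ww_{k-1}$ for $k\ge1$. The gain equals
\[
(1-\mu_1^k)(1-\eps)\one+\mu_1^k\one-|c_k|,
\]
which lies between $0$ and $\one-|c_k|$. Hence $|u_k|\le|\omega_k|(\one-|c_k|)$, and all input constraints hold.

Under this policy, $y_{k+1}=\mu_2\Pi_2y_k+\omega_kr_k$ with $\|r_k\|_\infty\le\mu_1^k$. Since $\sum_{j\ge0}\mu_2^j=T$, the bounds on $s$ and $\|y\|_\infty$ hold. Moreover,
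\[
\langle y_k\rangle(0)=\sum_{j<k}\mu_2^{k-1-j}\omega_j\theta_{k,j},
\]
where $\theta_{k,j}=\langle r_j\rangle((k-1-j)e_2)$. These numbers lie in $[-1,0]$ because $0\le\langle c^\chi\rangle\le\eps$. In the one-sided instance, $\omega_j\ge-\eta$ gives $\langle y_k\rangle(0)\le\eta T=1/q$. In the symmetric instance,
\[
|s_k+\langle y_k\rangle(0)|\le\sum_{j<k}\mu_2^{k-1-j}\big|\sigma_j+(1+\theta_{k,j})\omega_j\big|\le T .
\]
Finally, $\|c_N\|_\infty\le\exp(-q)$ and $\|y_N\|_\infty\le N\mu_1^{N-1}\le2N\exp(-q)$. Thus $x_N\in\mathcal X_T$ by \eqref{eq:large}.
\end{proof}

\begin{Proposition}[Necessary condition for safety]\label{Prop:sound}
Condition (ii) of Proposition~\ref{Prop:crit} holds in the one-sided instance for every $\beta\in(0,1]$, and in the symmetric instance for $\beta=1$.
\end{Proposition}
\begin{proof}
Let $x_0\in\mathcal S_\beta$, fix any policy which is safe from $x_0$, and let $a\in\mathcal A$. By the Chinese remainder theorem,
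\[
a=ke_1+ie_2,\qquad qT<k\le qT+T,\quad0\le i<T,
\]
for some integers $k,i$. Put $\ell=k+i+1<N$. Choose $w_{k-1}=(\beta,0)$. Let all other disturbances equal $(0,0)$ in the one-sided instance and $(0,1)$ in the symmetric instance.

For $1\le j<\ell$ with $j\ne k$, it holds that $\omega_j=0$, and the input constraints force $\|u_j\|_\infty\le2\eta$. In the symmetric instance, $s_{j+1}=\mu_2s_j+1$ for all $j\ge1$. Since $\mu_2^{\ell-1}\le\exp(-q)$, this gives
\[
T-s_\ell=\mu_2^{\ell-1}(T-s_1)\le1/q .
\]
In both instances, the constraints at time $\ell$ therefore imply $\langle y_\ell\rangle(0)\le2/q$. On the other hand,
\[
y_\ell=(\mu_2\Pi_2)^{\ell-1}y_1+\sum_{j=1}^{\ell-1}(\mu_2\Pi_2)^{\ell-1-j}\big((1-\eps)\omega_j\one-u_j\big).
\]
The first term has $\infty$-norm at most $1/q$. The terms with $j\ne k$ together have $\infty$-norm at most $2\eta T=2/q$. Isolating the term $j=k$ yields
\[
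\mu_2^i\big((1-\eps)\beta-\langle u_k\rangle(ie_2)\big)\le5/q .
\]
As $\mu_2^i\ge1/3$, it follows that $\langle u_k\rangle(ie_2)\ge(1-\eps)\beta-15/q$. The constraint $|u_k|+|c_k|\le\one$ gives
\[
\langle u_k\rangle(ie_2)\le1-\mu_1^k\langle|c_0|\rangle(a)\le1-\langle|c_0|\rangle(a)+2/q,
\]
where $\|c_0\|_\infty\le1$ and $1-\mu_1^k\le k/(q^2T)\le2/q$ were used. Combining the two bounds with \eqref{eq:large} gives
\[
\langle|c_0|\rangle(a)\le1-(1-\eps)\beta+17/q\le1-\beta+2\eps .
\]
\end{proof}

\subsection{Comparison with disturbance-affine feedback}

\begin{Theorem}\label{Th:main}
Let $\alpha,\beta\in(0,1]$ satisfy $\alpha+\beta>1$, and let $\delta\in(0,1)$. There are instances with arbitrarily large $N$ and $n\le N^\delta$ on which every formulation that achieves $(\alpha,\beta)$ against $\XF$ has size at least $N^{2-\delta}$.

These instances are open-loop stable, have two disturbance inputs, and have the origin in the interiors of $\mathbb C$, $\mathbb W$ and $\mathcal X_T$. For $\beta=1$ and any $\alpha\in(0,1]$, they can be chosen symmetric.
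\end{Theorem}
\begin{proof}
Set $\eps=\min\{\delta/4,(\alpha+\beta-1)/5\}$. Fix an even $m$ which is large enough for Proposition~\ref{Prop:pseudo} and satisfies $m\ge32/\delta$ and $2m^{3/4}<\delta m/2$. Use the symmetric instance if $\beta=1$ and the one-sided instance otherwise. For large $q$, \eqref{eq:dims} gives $n\le N^\delta$.

By Propositions~\ref{Prop:complete} and \ref{Prop:sound}, Proposition~\ref{Prop:crit} applies with $X=\XF$. The size is thus at least $q^{(1-\eps)m}$. This is at least $N^{2-\delta}$ by \eqref{eq:dims}, because
\[
(2-\delta)(m/2+4)\le m-\delta m/2+8\le(1-\eps)m .
\]
\end{proof}

\begin{Remark}
The theorem makes no reference to a policy parameterization. It covers fused tubes \cite{Kogel}, online Toeplitz gains \cite{Sieber}, homothetic tubes \cite{homothetic} and the fusion of optimized gains suggested in \cite{Parsi}, whenever their size is polynomial in $n$ and linear in $N$. In particular, no change of the offline objective of OCT can secure a fixed fraction of $\XF$ at $\beta=1$ on all symmetric instances.
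\end{Remark}

\subsection{Comparison with arbitrary policies}

The guarantee in Proposition~\ref{Prop:upper} also holds against $\XM$. For this benchmark, it cannot be improved at any polynomial size.

\begin{Theorem}\label{Th:max}
Let $\alpha,\beta\in(0,1]$ satisfy $\alpha+\beta>1$, and let $C>0$. There are instances with $N=2$ and arbitrarily large $n$ on which every formulation that achieves $(\alpha,\beta)$ against $\XM$ has size at least $n^C$. In these instances, the origin lies on the boundaries of $\mathbb C$, $\mathbb W$ and $\mathcal X_T$.
\end{Theorem}
\begin{proof}
Let $\eps=(\alpha+\beta-1)/5$ and $\mathcal A_j=\{1,\dots,q\}$. Define
\[
\mathbb W=\{(\omega,\Omega)\in\mathbb R\times\mathbb R^{m\times q}\mid\Omega\ge0,\ \Omega\one=\omega\one,\ \omega\le1\}.
\]
Its vertices are $0$ and the points $w^a$, $a\in\mathcal A$, for which $\omega=1$ and $\Omega_{j,a_j}=1$ for all $j$.

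The state is $(\omega,\Omega,c,s,c',s')$, with $c,c'\in\mathbb R^{\mathcal I}$ and scalars $s,s'$. In one step, $(\omega,\Omega)$ becomes $w$, the pair $(c',s')$ takes the value of $(c,s)$, and $(c,s)$ becomes zero. The input $u\in\mathbb R^{\mathcal I}$ enters only the constraints, which are
\begin{gather*}
(\omega,\Omega)\in\mathbb W,\quad|c|\le s\one,\quad s\le1,\quad s'\le1,\\
0\le u\le s'\one-|c'|,\qquad u_l(a)\le\Omega_{j,a_j}\ \ (j\in J_l),\\
\one^Tu/L\ge(1-\eps)(\omega+s'-1).
\end{gather*}
Assumption~\ref{As:1} holds with $K_f=0$ and $\mathcal X_T=\mathbb W\times\{0\}$, and $n=O(q^{2m^{3/4}})$.

Start from $c=\pm c^\chi$ and $s=1$, with all other components zero, and apply $u_0=0$. If $w_0=w^a$, let $u_1$ equal $1-c^\chi_l(a)$ on the $L$ entries selected by $a$, and zero elsewhere. This is admissible because $\langle c^\chi\rangle(a)\le\eps$. If $w_0=0$, take $u_1=0$. Convex combinations of these inputs handle all other $w_0$, and $x_2\in\mathcal X_T$. Hence condition (i) of Proposition~\ref{Prop:crit} holds for $X=\XM$.

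For a state in $\mathcal S_\beta$, the disturbance $w_0=\beta w^a$ forces $u_1$ to vanish outside the entries selected by $a$. The initial values therefore satisfy
\[
s-\langle|c|\rangle(a)\ge(1-\eps)(\beta+s-1).
\]
Since $s\le1$, this gives $\langle|c|\rangle(a)\le1-\beta+\eps$, and condition (ii) holds. The size is thus at least $q^{(1-\eps)m}$. This exceeds $n^C$ for large $q$ if $m$ is fixed with $(1-\eps)m>2Cm^{3/4}$.
\end{proof}

Call a \emph{scheme} any rule which assigns a formulation to every instance. The results combine into one threshold.

\begin{Corollary}
For $\alpha,\beta\in(0,1]$, the following are equivalent, where each guarantee is required on all instances.
\begin{enumerate}
\item $\alpha+\beta\le1$.
\item Offline constraint tightening, of size at most $n(N+1)$, achieves $(\alpha,\beta)$ against $\XM$.
\item For some $C>0$ and $\delta\in(0,1)$, a scheme of size $O(n^CN^{2-\delta})$ achieves $(\alpha,\beta)$ against $\XF$.
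\item A scheme of size polynomial in $n$ and $N$ achieves $(\alpha,\beta)$ against $\XM$.
\end{enumerate}
\end{Corollary}
\begin{proof}
By Proposition~\ref{Prop:upper}, 1) implies 2), which implies 3) and 4). Suppose that $\alpha+\beta>1$. Theorem~\ref{Th:max} excludes 4). Apply Theorem~\ref{Th:main} with $\delta'=\delta/(C+2)$. On its instances, a scheme as in 3) has size $O(N^{2-2\delta'})$, whereas size $N^{2-\delta'}$ is necessary. This excludes 3).
\end{proof}

\begin{Remark}
The lower bounds are asymptotic, their constants are large, and the dimension of the instances grows. They are compatible with the improvements observed for particular systems in \cite{Parsi}. They concern the size of problems whose feasibility certifies safety, and do not bound the running time of controllers which provide no such certificate.
\end{Remark}

\section{Conclusions and Outlook}

The worst-case trade-off between region of attraction, disturbance tolerance and problem size has been determined for semidefinite-representable robust MPC with polytopic data. Offline constraint tightening attains the line $\alpha+\beta=1$ at the size of nominal MPC. With polynomial dependence on the dimension, passing this line against FPD requires the same exponent of the horizon as FPD itself. Against the best nonlinear policy, it cannot be passed at polynomial size.

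A better guarantee at low complexity must therefore use additional structure. At the full disturbance level, symmetry and open-loop stability are not sufficient. Symmetric instances with a fixed margin $\beta<1$ are not covered by the lower bound, and it remains open whether subquadratic formulations can pass the line on that class.

\end{document}
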